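# On the Precision of the Hidden Layer in Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A democratic network has weights in $\{-1,0,+1\}$, whereas circuit complexity usually treats all polynomially bounded weights as equivalent. This paper studies the range between the two for depth-2 networks with $n$ inputs. The hidden weights are integers of absolute value at most $W$, while the thresholds and the output weights are arbitrary reals.

We show that the critical value of $W$ is $n^{1\pm o(1)}$. For fixed $0<\varepsilon<1$, every such network of polynomial size and polynomial $W$ has an equivalent of polynomial size with $W\le n^{1+\varepsilon}$. Our main result is that some of them require $2^{n^{\varepsilon/7}}$ hidden units when $W\le n^{1-\varepsilon}$, even if each unit may have an arbitrary activation function. Quasi-polynomial size can always be achieved if and only if $W\ge n/(\log n)^{O(1)}$. At the other end of the range, every increment of $W$ enlarges the class computable in polynomial size, as long as $W=o((n/\log n)^{1/4})$. In particular, a function with a network of linear size and $W=2$ needs $2^{\Omega(n)}$ terms as a linear threshold function of majorities.

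## 1 Introduction

Let $\mathbb B=\{-1,+1\}$, and let $\operatorname{sgn}(t)$ be $+1$ for $t>0$ and $-1$ otherwise. A *linear threshold unit* (LTU) computes $\operatorname{sgn}(w_0+w^\top x)$ on $\mathbb B^n$. It is a *majority unit* if $w\in\{-1,0,+1\}^n$ and $w_0=\pm\frac12$. The class $LT_d$ consists of the functions computed by depth-$d$ networks of LTUs of polynomial size, and $\widehat{LT}_d$ is its subclass with polynomially bounded integer weights.

A connection of integer weight $w$ can be replaced by $|w|$ parallel connections of weight $\pm1$. Mayoraz [10] pointed out that this convention hides the cost of storing the weights. He introduced *democratic networks*, which are made of majority units and have no parallel connections. He proved that every Boolean function is a linear threshold function of majorities, and asked how much an LTU owes to the variety of its affine combinations.

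The known results compare polynomial weights with exponential ones. Goldmann, Håstad and Razborov [6] and Goldmann and Karpinski [7] proved that $LT_d\subset\widehat{LT}_{d+1}$. It is also shown in [6] that, at depth 2, polynomial hidden weights suffice if the output weights are polynomial. Chattopadhyay and Mande [2] proved that they do not suffice if the output weights are unrestricted.

The general tool for lower bounds with unrestricted output weights is sign rank [4, 5]. A network with $s$ hidden units and weights at most $W$ has sign rank $O(snW)$, so this tool alone cannot separate two polynomial values of $W$. The question addressed here is therefore the following:

> How many bits per connection does the hidden layer need in order to have the full power of polynomial weights?

For depth 2, with unrestricted thresholds and output weights, the answer is $\log n$ bits, up to a factor $1\pm\varepsilon$. The upper bound is elementary, and most of the work goes into the lower bound. Li, Reichman, Williams and Wu [9, Theorem 1.8] have shown that these networks are equivalent, for the same $W$ and up to a factor $\mathrm{poly}(n,W)$ in size, to depth-2 sigmoidal networks with integer weights and no required separation. The same answer therefore holds in that model.

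Section 2 defines the model and proves an information inequality used in both lower bounds. Section 3 gives the simulation. Section 4 separates consecutive values of $W$. The main lower bound occupies section 5, and open questions are collected in section 6.

## 2 Quantized networks and functions of small width

Logarithms are in base 2. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. We write $[r]=\{1,\dots,r\}$, and $\bar R$ for the complement of a set $R$ of indices.

**Definition 2.1** A *$W$-network of size $s$* consists of $s$ hidden LTUs with integer weights in $[-W,W]$, feeding one output LTU. The thresholds and the output weights are arbitrary reals. A direct connection from an input to the output is counted as a hidden unit. $LT_2[W]$ is the class of sequences of functions with $W(n)$-networks of polynomial size, and $LT_2[\mathrm{poly}]=\bigcup_c LT_2[n^c]$.

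The last class is often written $\mathrm{THR}\circ\mathrm{MAJ}$. Our lower bounds hold in a wider model.

**Definition 2.2** A *generalized $W$-network of size $s\ge1$* computes $\operatorname{sgn}p(x)$, where

$$p(x)=\sum_{\ell=1}^s g_\ell(v_\ell^\top x),\qquad v_\ell\in\{-W,\dots,W\}^n, \tag{1}$$

and the $g_\ell$ are arbitrary real functions. The function $p$ is its *potential*.

By subtracting a small constant, we may assume that the potential never vanishes.

**Definition 2.3** A vector-valued function $\varphi$ on a finite product $X_1\times\dots\times X_r$ has *width at most $S$* if the following holds for every $R\subset[r]$. The functions of $x_R$ obtained by choosing a coordinate of $\varphi$ and fixing $x_{\bar R}$ span a space of dimension at most $S$.

**Remark 2.1** If all coordinates of $\varphi$ have the form (1), with the same vectors $v_\ell$, then $\varphi$ has width at most $s(2nW+1)$. Indeed, each partial sum of $v_\ell^\top x$ takes at most $2nW+1$ values. Multiplication by a product $\prod_i\omega_i(x_i)$ does not increase the width.

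Part (a) of the next lemma is a form of Holevo's bound [8]. Part (b) is a variant of the method of removing correlations by conditioning [1, 12].

**Lemma 2.1** Let $\varphi\not\equiv0$ have width at most $S$, and let $P$ be the probability distribution proportional to $\|\varphi\|^2$. Draw $x$ from $P$ conditioned on an event $E$ of positive probability, and put $\kappa=\log(S/P(E))$.

(a) $I(x_R;x_{\bar R})\le\kappa$ for every $R$.

(b) Choose $R\subset[r]$ uniformly and independently of $x$. Let $P'$ be the conditional law of $x_R$ given $x_{\bar R}$, and let $Q$ be the product of the marginals of $P'$. Then $\mathbb E\,D(P'\|Q)\le\kappa$.

**Proof:** (a) Let $\lambda(x_R)$ be the sum of the squares of an orthonormal basis of the space in definition 2.3, for the counting measure. Then $\sum\lambda\le S$, and every $u$ in that space satisfies $u(x_R)^2\le\lambda(x_R)\|u\|_2^2$. Summing over the coordinates of $\varphi$ gives $P(x_R\mid x_{\bar R})\le\lambda(x_R)$. Therefore

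$$I(x_R;x_{\bar R})\le\mathbb E\log\frac{P(x_R\mid x_{\bar R},E)}{\lambda(x_R)/S}\le\log S+\mathbb E\log\frac1{P(E\mid x_{\bar R})}.$$

Under the conditioned law, $1/P(E\mid x_{\bar R})$ has mean at most $1/P(E)$. Jensen's inequality gives (a).

(b) For fixed $R$, the mean of $D(P'\|Q)$ is

$$\sum_{i\in R}H(x_i\mid x_{\bar R})-H(x_R\mid x_{\bar R}).$$

Given that $i\in R$, the sets $\bar R$ and $R\setminus\{i\}$ have the same distribution. The sum thus has the same expectation as $\sum_{i\in R}H(x_i\mid x_{R\setminus\{i\}})$, which is at most $H(x_R)$. Now apply (a). △

## 3 An exact simulation

The simulation combines two standard devices, digit expansion and Fourier inversion. It reproduces each hidden unit exactly, so the size of the output weights is irrelevant.

**Proposition 3.1** Let $B\ge2$ and $g,d\ge1$ be integers, and put $W=(B-1)\lceil n/g\rceil$. If $w\in\mathbb Z^n$ and all $|w_i|<B^d$, then every real function of $w^\top x$ is a linear combination of at most $(2nW+1)(2W+1)^{gd}$ LTUs with integer weights in $[-W,W]$.

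**Proof:** Divide the inputs into $g$ groups of size at most $\lceil n/g\rceil$. Expand each $w_i$ in base $B$, giving its digits the sign of $w_i$. Each group and each digit position define a linear form with values in $[-W,W]$. These $gd$ forms $y_1,\dots,y_{gd}$ determine $w^\top x$, and they are themselves determined by their residues modulo $2W+1$.

By Fourier inversion, the given function is a sum of $(2W+1)^{gd}$ real terms, each depending on one residue $\sum_ja_jy_j \bmod (2W+1)$. After reduction of the coefficients, this residue is that of $v^\top x$ for some $v\in\{-W,\dots,W\}^n$. Finally, any function of $v^\top x$ is a linear combination of the units $\operatorname{sgn}(v^\top x-\tau+\frac12)$, where $\tau$ is an integer and $|\tau|\le nW$. △

**Corollary 3.2** For every fixed $\varepsilon>0$, $LT_2[n^{1+\varepsilon}]=LT_2[\mathrm{poly}]$. For integers $1\le W\le n$, every function in this class has $W$-networks of size $2^{O((n/W)\log^2n)}$.

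**Proof:** For the first claim take $g=1$ and $B=\lfloor n^\varepsilon\rfloor+1$, so that $d$ is constant. For the second take $B=2$, $g=\lceil n/W\rceil$ and $d=O(\log n)$. △

## 4 The power of one more weight level

Put $M=2W+2$, and let $w_1,\dots,w_n$ run cyclically through the $M$ integers $-W,\dots,W+1$. Define

$$\mathit{WAVE}_W(x)=\operatorname{sgn}\cos\theta(x),\qquad\theta(x)=\frac{\pi}{2M}\Big(w^\top x+\frac12\Big).$$

As a function of $w^\top x$, it changes sign at most $n/2+1$ times. It therefore has a $(W+1)$-network of size at most $n/2+2$ whose output is a majority unit.

**Proposition 4.1** Every generalized $W$-network computing $\mathit{WAVE}_W$ has size

$$s\ \ge\ \frac1{2\sqrt{nM^3}}\exp\Big(\frac{\lfloor n/M\rfloor}{16M^3}\Big).$$

**Proof:** Consider $r=\lfloor n/M\rfloor$ disjoint blocks of $M$ consecutive inputs. Independently in each block $e$, choose a pair $\{i,j\}$ with probability proportional to $(w_i-w_j)^{-2}$. The normalizing sum is at most $2M$. Put $\delta_e=\pi(w_i-w_j)/(2M)$, so that $\sin^2\delta_e\ge(w_i-w_j)^2/M^2$.

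Let $T_\ell$ be the set of blocks in which unit $\ell$ has equal weights on the chosen pair. A unit has only $M-1$ possible weights, so every block contains a pair with this property. Hence $\mathbb E[\mathbf 1_{e\in T_\ell}\sin^2\delta_e]\ge1/(2M^3)$, and the pairs can be fixed so that

$$\sum_\ell\prod_{e\in T_\ell}\Big(1-\frac{\sin^2\delta_e}4\Big)\le s\exp\Big(-\frac r{8M^3}\Big). \tag{2}$$

Set $(x_i,x_j)=(y_e,-y_e)$ on the pair of block $e$, and fix all other inputs. Unit $\ell$ now ignores the variables in $T_\ell$, and $\theta$ becomes a constant plus $\sum_e\delta_ey_e$. The potential has width at most $snM$. Apply lemma 2.1 to it, with $E$ the whole space, and consider any outcome $R,P',Q$.

Let $u$ be the restriction of the potential to the remaining cube $\mathbb B^R$, scaled so that $u^2=P'$. Let $v=\sqrt Q\,e^{\mathrm i\theta}$. Both are unit vectors. Since $u$ has the sign of $\cos\theta$ and $|\cos\theta|\ge1/(2M)$, Jensen's inequality gives

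$$|\langle u,v\rangle|\ge\frac1{2M}\sum\sqrt{P'Q}\ge\frac1{2M}\,2^{-D(P'\|Q)/2}. \tag{3}$$

On the other hand, $v$ is a product of functions of one variable. The squared norm of the projection of factor $e$ on the constants is

$$\tfrac12+\sqrt{Q_e(+1)Q_e(-1)}\,\cos2\delta_e\ \le\ 1-\tfrac12\sin^2\delta_e .$$

Every set in the Fourier support of $u$ is disjoint from some $T_\ell$. Therefore

$$|\langle u,v\rangle|^2\le\Phi(R):=\sum_\ell\prod_{e\in T_\ell\cap R}\big(1-\tfrac12\sin^2\delta_e\big).$$

Together with (3), this gives $D(P'\|Q)\ge-\log(4M^2\Phi(R))$. Lemma 2.1 and Jensen's inequality yield $1\le4M^2\cdot snM\cdot\mathbb E\,\Phi(R)$. The last expectation is the left side of (2), and the bound follows. △

**Corollary 4.2** If the integer $W\ge1$ satisfies $W=o((n/\log n)^{1/4})$, then $LT_2[W]\subsetneq LT_2[W+1]$. Any expression of $\mathit{WAVE}_1\in\widehat{LT}_2$ as a linear threshold function of majorities has $2^{\Omega(n)}$ terms.

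## 5 Almost linear weights are necessary

The following is the main result of the paper.

**Proposition 5.1** There are absolute constants $\gamma>0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $W\ge1$ and $k\ge\log n$ be integers such that

$$W\,(k\log n)^6\le\gamma n. \tag{4}$$

Then some $f:\mathbb B^n\to\mathbb B$ has an $n^C$-network of size at most $n^C$, while every generalized $W$-network computing $f$ has size greater than $2^k$.

The function $f$ will be the sign of a sum in which equality tests on one part of the input switch large numbers on and off. A network with small weights satisfies exact linear identities which these tests violate. We force the potential to be exponentially small at all points of such an identity except one.

The difficulty is that a sign representation may be multiplied by any positive function, so its values at different points need not be comparable. Lemma 5.3 overcomes this by finding identities in which no term is much larger than the distinguished one.

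Throughout this section $n$ is large, and

$$J=4k,\qquad b=\lceil3\log n\rceil,\qquad q=2WJb+1,\qquad r=qJb,\qquad m=rJb .$$

The first $m$ inputs form an array $x$ with $r$ rows and $J$ columns. Each entry is an integer in $[0,2^b)$, written in binary. Let $x_i$ be row $i$, and let $t_j(x)$ be the sum of column $j$. By (4), we have $q\le r\le m\le n$, and hence $t_j(x)<n^5$. The contribution of one row to a linear form with integer weights in $[-W,W]$ takes at most $q$ values.

We start with a simple coupling.

**Lemma 5.2** Let $\sigma$ be a random element of a finite set. Let $U$ and $T$ be functions on this set, with $T$ integer-valued. Call an element $\sigma_0$ *light* if

$$\Pr[T=T(\sigma_0)\mid U=U(\sigma_0)]\le\frac1{100q}.$$

Suppose that a set $\mathcal C$ of light elements has probability at least $\frac14$. Given $U(\sigma)$, let $\sigma'$ be a conditionally independent copy of $\sigma$. Then, for every function $c$ with at most $q$ values,

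$$\Pr\big[\sigma,\sigma'\in\mathcal C,\ \ c(\sigma')=c(\sigma),\ \ T(\sigma')\ge T(\sigma)+2\big]\ge\frac1{64q}.$$

**Proof:** By Cauchy–Schwarz, both elements lie in $\mathcal C$ and have the same value of $c$ with probability at least $\mathbb E[\Pr(\mathcal C\mid U)^2]/q\ge1/(16q)$. Both lie in $\mathcal C$ and satisfy $|T(\sigma')-T(\sigma)|\le1$ with probability at most $3/(100q)$. Subtract, and divide by two using symmetry. △

Fix $s\le2^k$ linear forms $v_\ell^\top x$ with integer weights in $[-W,W]$. Let $V$ be the space of all functions $\sum_\ell g_\ell(v_\ell^\top x)$, and put $S=s(2nW+1)$. Note that $S\le2^J$. Let $\varphi$ be a vector-valued function of the array which is nowhere zero and has its coordinates in $V$.

**Definition 5.1** For $B\subset[J]$, a column $j\notin B$ is *$B$-free at $x$* if there is a set $Y$ of arrays such that:

- every $x'\in Y$ agrees with $x$ in the columns $B\cup[j-1]$, and $t_j(x')>t_j(x)$;
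- $\varphi(x)=\sum_{x'\in Y}\pm\varphi(x')$ for some choice of signs;
- $\sum_{x'\in Y}\|\varphi(x')\|\le2^{6m}\|\varphi(x)\|$.

**Lemma 5.3** There is an array $x$ at which, for every $B\subset[J]$ with $|B|\le k$, at least $k$ columns are $B$-free.

**Proof:** A *move* changes one row. A *cube at $x$* is a family of moves in distinct rows such that each form $v_\ell^\top x$ is preserved by at least one of them. Let $x^{A}$ be the result of applying a subfamily $A$. Pairing the subfamilies along a move that preserves $v_\ell^\top x$ cancels any function of that form. Hence

$$\sum_A(-1)^{|A|}\varphi(x^A)=0. \tag{5}$$

*Step 1: scaling.* There are positive functions $\omega_i$ such that

$$P(x)=\|\varphi(x)\|^2\prod_i\omega_i(x_i)$$

is a probability distribution under which each row is uniform. This is the classical scaling to prescribed marginals [3]. To obtain it, minimize $\sum P\log(P/\|\varphi\|^2)$ under the marginal constraints. The minimizer has full support, and the Lagrange conditions give the stated form.

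Put $\Gamma=r2^{Jb}\le2^{2Jb}$, and let $d(x,x')$ count the rows in which two arrays differ. For $x$ drawn from $P$,

$$\mathbb E\sum_{x'}\Gamma^{-d(x,x')}\frac{P(x')}{P(x)}\le(1+1/r)^r<3 .$$

With probability at least $\frac12$, the array $x$ is therefore *regular*, meaning that $P(x')\le6\,\Gamma^{d(x,x')}P(x)$ for all $x'$.

The *level* of a value $\sigma$ of row $i$ is $\lfloor\log\omega_i(\sigma)/\log\Gamma^4\rfloor$. A move is *flat* if it preserves the level, and *steep* if it raises the level by at least two. At a regular $x$, a cube of flat moves satisfies

$$\sum_A\|\varphi(x^A)\|\le2^r\sqrt6\,\Gamma^{5r/2}\|\varphi(x)\|\le2^{6m}\|\varphi(x)\|. \tag{6}$$

No cube of steep moves exists at a regular $x$. Indeed, for $A\ne\emptyset$ it would give

$$\|\varphi(x^A)\|\le\sqrt6\,\Gamma^{-3|A|/2}\|\varphi(x)\|\le(3r)^{-|A|}\|\varphi(x)\|,$$

which contradicts (5) because $(1+\frac1{3r})^r-1<1$.

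*Step 2: conditioning.* Suppose that the lemma is false. Then there are a set $B$ with $|B|\le k$ and an event $E$ with $P(E)\ge2^{-J-1}$, such that every $x\in E$ is regular and has fewer than $k$ $B$-free columns.

Apply lemma 2.1 to $\varphi\prod_i\sqrt{\omega_i}$ and $E$, with the rows as variables. Here $\kappa\le3J$. Conditioned on $E$, each row has entropy at least $Jb-J-1$. By part (a), its entropy given all other rows is at least $Jb-5J$.

Choose $R$ and $x_{\bar R}$ as in part (b), and write $Q=\prod_{i\in R}Q_i$. The nonnegative quantity $\sum_{i\in R}(Jb-H(Q_i))$ has mean at most $5Jr/2$. By the inequalities of Markov and Chebyshev, some outcome satisfies

$$|R|\ge r/3,\qquad D(P'\|Q)\le12J,\qquad\sum_{i\in R}\big(Jb-H(Q_i)\big)\le10Jr. \tag{7}$$

Fix this outcome, and let $E'$ be the set of $x_R$ which complete $x_{\bar R}$ to an element of $E$. Since $P'$ is supported on $E'$, the second inequality implies

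$$Q(E')\ge2^{-12J}. \tag{8}$$

*Step 3: steep rows.* Call a level of row $i\in R$ *heavy* if its $Q_i$-probability exceeds $1/(100q)$. Call the row *steep* if the levels which are not heavy have total probability at least $\frac14$, and *flat* otherwise.

Suppose that at least $r/6$ rows are steep. Draw $x_R$ from $Q$. In each steep row, independently propose a move by lemma 5.2, with $U$ constant and $T$ the level. For a given $\ell$, the proposal is steep and preserves $v_\ell^\top x$ with probability at least $1/(64q)$. The steep proposals thus form a cube, except with probability at most $s\exp(-r/(384q))$.

No element of $E$ has such a cube. Hence $Q(E')\le2^J\exp(-Jb/384)$, contrary to (8) for large $n$. It follows that at least $r/6$ rows are flat.

*Step 4: flat rows.* In a flat row $i$, let $\lambda_i$ be the level if it is heavy, and a symbol $*$ otherwise. It takes at most $100q\le2^{b/2}$ values, and equals $*$ with probability less than $\frac14$.

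For $j\notin B$, let $T_{ij}$ be the entry in column $j$. Let $U_{ij}$ consist of $\lambda_i$ and the entries in the columns $B\cup[j-1]$. The chain rule under $Q_i$ gives

$$\sum_{j\notin B}\big(b-H(T_{ij}\mid U_{ij})\big)\le Jb-H(Q_i)+b/2. \tag{9}$$

Call $(i,j)$ *bad* if the light elements for $(U_{ij},T_{ij})$ have probability less than $\frac12$. Given $U_{ij}$, the elements which are not light have at most $100q$ values of $T_{ij}$. A bad pair therefore has $H(T_{ij}\mid U_{ij})\le1+3b/4$, and contributes at least $b/5$ to (9).

By (7), there are at most $50Jr/b+5r/2=o(Jr)$ bad pairs. At least $3k$ columns lie outside $B$. We can thus select $k$ of them, each having at least $r/12$ flat rows $i$ for which $(i,j)$ is not bad.

Draw $x_R$ from $Q$, and consider a selected column $j$. In each of these rows apply lemma 5.2, taking for $\mathcal C$ the light elements with $\lambda_i\ne*$. Keep a proposed move if both of its ends lie in $\mathcal C$ and it raises the entry in column $j$. The kept moves are flat, and they preserve the columns $B\cup[j-1]$. They form a cube, except with probability at most $s\exp(-r/(768q))$.

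At a regular array, such a cube makes $j$ a $B$-free column, by (5) and (6). For an element of $E'$, the construction must therefore fail in one of the $k$ selected columns. Hence $Q(E')\le k2^J\exp(-Jb/768)$, which again contradicts (8). △

The remaining inputs form two strings $\alpha$ and $\beta$, read as bits $0,1$. They encode a string $z=z(\alpha,\beta)$ of *logical bits*. Each logical bit has its own inputs and equals

$$\alpha_0+\beta_0+\sum_{i=1}^{g}\alpha_i\beta_i\pmod2,\qquad g=\lceil52\log n\rceil .$$

Put $\delta=2^{-g/2}\le n^{-26}$. For a function $G(z)$, write $\widehat G(A)=\mathbb E[G\chi_A]$, where $\chi_A(z)=(-1)^{\sum_{i\in A}z_i}$. The next estimate is of the kind underlying the pattern matrix and block composition methods [14, 17].

**Lemma 5.4** Let $u_\alpha$ and $v_\beta$ be vectors of norm at most one. For independent uniform $\alpha$ and $\beta$, let $G(z)=\mathbb E[\langle u_\alpha,v_\beta\rangle\mid z(\alpha,\beta)=z]$. Then

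$$\sum_A\delta^{-|A|}\,|\widehat G(A)|\le1 .$$

**Proof:** Expand $u_\alpha$ in the Fourier basis of the bits $\alpha_0$, of which there is one for each logical bit. Call the coefficients $u^A$; they are functions of the other bits $\alpha'$ of $\alpha$. Define $v^A(\beta')$ in the same way.

Since $z$ is uniform, $\widehat G(A)$ is the mean of $\langle u^A(\alpha'),v^A(\beta')\rangle$ multiplied by the sign of an inner product modulo 2 on $g|A|$ pairs of bits. Orthogonality of the Hadamard matrix gives

$$|\widehat G(A)|\le\delta^{|A|}\big(\mathbb E\|u^A\|^2\big)^{1/2}\big(\mathbb E\|v^A\|^2\big)^{1/2}.$$

Cauchy–Schwarz and Parseval's identity complete the proof. △

Two published results will be used.

**Forster's theorem** [4]. Let $(u_\alpha)$ be a finite family of at least $S$ vectors in $\mathbb R^S$, any $S$ of which are linearly independent. There is an invertible matrix $T$ such that $\tilde u_\alpha=Tu_\alpha/\|Tu_\alpha\|$ satisfies $\mathbb E_\alpha\langle\tilde u_\alpha,v\rangle^2=\|v\|^2/S$ for all $v$.

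**Sherstov's theorem** [16, Theorem 1.1]. There is a constant $c_0>0$ such that, for all large $N$, some linear threshold function $h:\{0,1\}^N\to\mathbb B$ has uniform distance at least $1-2^{-c_0N}$ from every real polynomial of degree at most $c_0N$.

By linear programming duality, there is then a function $\psi$ with $\|\psi\|_1=1$ which is orthogonal to these polynomials and satisfies $\sum\psi h\ge1-2^{-c_0N}$. The probability distribution $\nu=|\psi|$ has $\|\nu h-\psi\|_1\le2^{-c_0N}$. Therefore

$$|\mathbb E_\nu[h\chi_A]|\le2^{-c_0N}\qquad\text{for }|A|\le c_0N. \tag{10}$$

The idea of using a hard halfspace to force precision on another part of a representation comes from [15]. Forster's theorem was combined with dual polynomials in [13].

**Proof of proposition 5.1:**

*Step 1: the function.* Take $N=mb$ in Sherstov's theorem. By [11], there is a linear form $L(\zeta)=\sum_{i=0}^Nw_i\zeta_i$ with integer coefficients of size $2^{O(N\log N)}$ such that, when $\zeta_0=1$, it is nonzero and has the sign $h(\zeta_1,\dots,\zeta_N)$. Put

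$$K=2+\sum_i|w_i|,\qquad a=\lceil(J+1)\log K\rceil+1 .$$

The logical bits are divided into $J$ groups. Group $j$ has three parts.

- The first is a string $\zeta^j$ of $N+1$ bits.
- The second encodes an integer $\mu_j$ as a linear form in $2ka$ bits. Each coefficient $\pm2^e$, $0\le e<a$, occurs $k$ times. Every integer of absolute value at most $k2^{a-1}$ can be encoded.
- The third consists of ten tables, each of $\lceil\sqrt n\,\rceil$ bits. Write $t_j(x)$ with ten digits in base $\lceil\sqrt n\,\rceil$, and let $\eta_j(x,z)$ be the product of the ten table entries addressed by these digits.

For any $\tau<n^5$, the tables can be set so that $\eta_j$ is the indicator of $t_j(x)=\tau$. Define

$$f=\operatorname{sgn}F,\qquad F(x,z)=\sum_{j=1}^J\Big[\big(1-\eta_j(x,z)\big)\mu_j+K^jL(\zeta^j)\Big]. \tag{11}$$

We have $m=O(Wk^3\log^3n)$, $N=O(Wk^3\log^4n)$ and $a=O(Wk^4\log^5n)$. The number of inputs is thus $O(W(k\log n)^6+k\sqrt n\log n)$. By (4), this is at most $n$ if $\gamma$ is small enough. Any unused inputs are dummies, and we fix them.

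The function $F$ is a linear combination of $n^{O(1)}$ terms. Each term is a product of at most eleven logical bits, possibly multiplied by an indicator of $t_j(x)=\tau$. It depends only on $t_j(x)$ and on $O(\log n)$ further inputs. It is therefore a function of one integer linear form with weights $n^{O(1)}$, and so a linear combination of $n^{O(1)}$ LTUs with such weights. This proves the upper bound.

*Step 2: normalization.* Suppose that a generalized $W$-network of size $s\le2^k$ computes $f$. Listing the possible contributions of $\alpha$ to each hidden unit writes the potential as

$$\langle u_\alpha,\varphi_\beta(x)\rangle,\qquad u_\alpha,\ \varphi_\beta(x)\in\mathbb R^S,\qquad S=s(2nW+1).$$

Every coordinate of $\varphi_\beta$ belongs to the space $V$ defined by the weights on the array. The potential never vanishes, so a small perturbation puts the $u_\alpha$ in general position without changing any sign.

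Apply Forster's theorem, and transform the $\varphi_\beta$ by the inverse transpose of $T$. The inner product still has the strict sign of $f$, and the coordinates of $\varphi_\beta$ remain in $V$. Now $\|u_\alpha\|=1$ and $\mathbb E_\alpha\langle u_\alpha,v\rangle^2=\|v\|^2/S$.

For each $\beta$, let $x_\beta$ be the array given by lemma 5.3 for $\varphi_\beta$. Multiply $\varphi_\beta$ by a positive constant so that $\|\varphi_\beta(x_\beta)\|=1$. The vector of column sums of $x_\beta$ has at most $n^{5J}=n^{20k}$ values. It therefore equals a fixed $t^*$ on a set $\mathcal B$ of density at least $n^{-20k}$. Define

$$G(z)=\mathbb E\big[\mathbf 1_{\beta\in\mathcal B}\,\langle u_\alpha,\varphi_\beta(x_\beta)\rangle^2\ \big|\ z\big].$$

This function is nonnegative, and its mean is at least $n^{-20k}/S\ge n^{-21k}$. Lemma 5.4 applies to it, by taking tensor squares of the vectors.

*Step 3: a sparse reference point.* Let $G_k$ be the Fourier truncation of $G$ to degree $k$. Lemma 5.4 gives $|G-G_k|\le\delta^k$ everywhere.

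Expand $G_k$ in the monomials $\prod_{i\in A}z_i$ with $|A|\le k$. There are at most $n^k$ of them. Such a monomial has mean $2^{-|A|}$. By Möbius inversion, its coefficient has absolute value at most $2^{|A|}\max_{|z|\le k}|G_k(z)|$, where $|z|$ counts the ones of $z$. Consequently

$$n^{-21k}\le n^k\Big(\max_{|z|\le k}G(z)+\delta^k\Big).$$

So there is a point $z^0$ with at most $k$ ones such that $G(z^0)\ge n^{-23k}$.

Let $B$ be the set of groups in which $z^0$ is not zero. The integer $F_0=F(x_\beta,z^0)$ is the same for all $\beta\in\mathcal B$, because it depends only on $t^*$. Each one in $z^0$ contributes at most $2^{a-1}$ to (11) in absolute value, so $|F_0|\le k2^{a-1}$.

For each $\beta\in\mathcal B$, choose $k$ columns which are $B$-free at $x_\beta$. There are at most $2^J\le n^k$ possible choices. Hence there is a subset $\mathcal B'\subset\mathcal B$ with a common choice $\mathcal J$ such that

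$$G'(z^0)\ge n^{-24k},$$

where $G'$ is defined like $G$, with $\mathcal B'$ in place of $\mathcal B$.

*Step 4: activating groups.* For $\mathcal I\subset\mathcal J$, let $\pi_{\mathcal I}$ be the distribution obtained from $z^0$ by changing each group $j\in\mathcal I$ independently, as follows. Its tables are set to test $t_j(x)=t_j^*$. Its integer $\mu_j$ is set to $-F_0$, using a fixed encoding. Its bit $\zeta^j_0$ is set to one, and the rest of $\zeta^j$ is drawn from $\nu$.

The sum $\sum_{\mathcal I}(-1)^{|\mathcal I|}\mathbb E_{\pi_{\mathcal I}}\chi_A$ vanishes unless $A$ meets all $k$ groups of $\mathcal J$. Its absolute value never exceeds $2^k$. Lemma 5.4 therefore gives

$$\Big|\sum_{\mathcal I\subset\mathcal J}(-1)^{|\mathcal I|}\,\mathbb E_{\pi_{\mathcal I}}G'\Big|\le(2\delta)^k\le n^{-25k}.$$

The term $\mathcal I=\emptyset$ is $G'(z^0)$. Thus some nonempty $\mathcal I$ satisfies

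$$\mathbb E_{\pi_{\mathcal I}}G'\ge2^{-k}\big(n^{-24k}-n^{-25k}\big)\ge n^{-25k}. \tag{12}$$

*Step 5: the contradiction.* Let $j=\max\mathcal I$. For $\beta\in\mathcal B'$, let $Y_\beta$ be the set given by definition 5.1 for column $j$ at $x_\beta$.

Take $x'\in Y_\beta$ and $z$ in the support of $\pi_{\mathcal I}$, and evaluate (11). The groups of $B$ contribute $F_0$, since their columns are unchanged. The test of each group in $\mathcal I\setminus\{j\}$ succeeds, for the same reason. The test of group $j$ fails, so that $\mu_j=-F_0$ is added. The groups outside $B\cup\mathcal I$ contribute zero. Hence

$$F(x',z)=\sum_{i\in\mathcal I}K^iL(\zeta^i).$$

By the choice of $K$, this has the sign $h_j(z):=h(\zeta^j_1,\dots,\zeta^j_N)$, which is the same for all $x'\in Y_\beta$.

Put $\Phi_\beta=\sum_{x'\in Y_\beta}\varphi_\beta(x')$ for $\beta\in\mathcal B'$, and $\Phi_\beta=0$ otherwise. Then $\|\Phi_\beta\|\le2^{6m}$. Whenever $\beta\in\mathcal B'$ and $z(\alpha,\beta)$ is in the support of $\pi_{\mathcal I}$,

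$$\langle u_\alpha,\varphi_\beta(x_\beta)\rangle^2\le|\langle u_\alpha,\varphi_\beta(x_\beta)\rangle|\le\sum_{x'\in Y_\beta}|\langle u_\alpha,\varphi_\beta(x')\rangle|=h_j(z)\,\langle u_\alpha,\Phi_\beta\rangle .$$

With $G''(z)=\mathbb E[\langle u_\alpha,\Phi_\beta\rangle\mid z]$, lemma 5.4 now yields

$$\mathbb E_{\pi_{\mathcal I}}G'\le\sum_A\widehat{G''}(A)\,\mathbb E_{\pi_{\mathcal I}}[h_j\chi_A]\le2^{6m}\max_A\delta^{|A|}\,\big|\mathbb E_{\pi_{\mathcal I}}[h_j\chi_A]\big| .$$

The maximum is at most $2^{-c_0N}$. For $|A|\le c_0N$ this follows from (10), since $\zeta^j$ is independent of the other bits. For larger $A$ it follows from $\delta\le\frac12$.

Comparison with (12) gives $c_0N\le6m+25k\log n\le31m$. Since $N=mb$, this is false for large $n$. △

**Corollary 5.5** The following statements concern depth-2 networks with integer hidden weights and with unrestricted thresholds and output weights.

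(a) For every fixed $0<\varepsilon<1$, some function in $LT_2[n^{1+\varepsilon}]$ requires size $2^{n^{\varepsilon/7}}$, for all large $n$, when $W\le n^{1-\varepsilon}$.

(b) For every fixed $\varepsilon>0$,
$$LT_2\big[\lceil n/\log^{19}n\rceil\big]\subsetneq LT_2[n^{1+\varepsilon}]=LT_2[\mathrm{poly}].$$

(c) Let $W(n)$ be a positive integer. Every function of $LT_2[\mathrm{poly}]$ has $W$-networks of size $2^{(\log n)^{O(1)}}$ if and only if $W\ge n/(\log n)^{O(1)}$.

The lower bounds also hold for generalized networks.

**Proof:** The inclusions and the sufficiency in (c) follow from corollary 3.2. For the lower bounds in (a) and (b), apply proposition 5.1 with $k=\lceil n^{\varepsilon/7}\rceil$ and $k=\lceil\log^2n\rceil$, respectively.

For the necessity in (c), take the largest $k$ allowed by (4), and use a constant function at the lengths where the proposition does not apply. If $n/W$ is not bounded by a power of $\log n$, neither is $k$. △

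## 6 Discussion

With an unrestricted output unit, polynomial weights in the hidden layer are far from interchangeable. The step from three weight values to four can already reduce the size exponentially. Superpolynomial savings remain possible until the weights are almost as large as the number of inputs, and there are none between $n^{1+\varepsilon}$ and any larger polynomial.

Two quantitative gaps remain. For strictly polynomial size, our results do not decide the range between $n/\log^{19}n$ and $n^{1+o(1)}$. Below this range, the logarithm of the worst-case size lies between $(n/W)^{1/6}$ and $n/W$, up to powers of $\log n$.

The simulation of section 3 uses thresholds as large as $nW$, and we do not know whether it can be made exact with the thresholds $\pm\frac12$ of [10]. Also, the network given for the function (11) has very large output weights, so proposition 5.1 makes no claim about functions of $\widehat{LT}_2$.

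Finally, both lower bounds rely on the small width of the potential, a property which is lost as soon as there is a second hidden layer. Corollary 4.2 separates democratic networks from small-weight networks at depth 2, but the corresponding question at larger depths is not settled here:

> For $d\ge3$, does every function of $\widehat{LT}_d$ have a democratic network of depth $d$ and polynomial size?
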